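# Gaussian Graphical Model Selection from Low-Order Statistics: A Sharp Threshold at Walk-Summability

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many variables must be examined jointly to recover the graph of a sparse Gaussian model on $p$ nodes. Anandkumar, Tan and Willsky showed that a few suffice when the graph has small local separators and the model is walk-summable. We show that walk-summability is the exact limit of this phenomenon.

Consider models of maximum degree $\Delta\ge4$ and girth $\Omega(\log p)$ whose edge strengths exceed a small constant, with no constraint on the condition number or on the scales of the variables. If the walk-sum norm is at most one, pairwise marginals known to relative accuracy of order $1/p$ determine the graph. If the norm may exceed one by any fixed amount, marginals on $\Delta$ variables do not determine the graph at any positive tolerance. Marginals on $\Delta+1$ variables always do, so local separation then gives no saving.

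For Erdős–Rényi graphs of average degree at least a constant times $k\log p$, we also construct models just beyond walk-summability whose $k$-variable marginals are, to any prescribed accuracy, the same for almost all graphs.

**Keywords:** Gaussian graphical model selection, low-order statistics, walk-summability, local separation, necessary conditions, graph rigidity.

## 1 Introduction

A Gaussian graphical model of maximum degree $\Delta$ can be learned by regressing each variable on every set of $\Delta$ others. This uses statistics of order $\Delta+1$. Anandkumar, Tan and Willsky [1, 2] showed that the order can often be made independent of the degree. Their conditional mutual information threshold test (CMIT) uses statistics of order $\eta+2$, where $\eta$ is the number of nodes needed to block the short paths between two non-neighbors. On graphs of large girth the order is three, and on sparse Erdős–Rényi graphs it is four.

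Their guarantee also needs walk-summability [3], a condition first introduced to analyze belief propagation. They interpret this as a link between inference and learning, but do not prove that the condition is necessary. Later work leaves room for doubt. Misra, Vuffray and Lokhov [4] showed that $O(\log p)$ samples suffice for every bounded-degree Gaussian model with edge strengths bounded below. Hence no bound on the sample size alone can separate the walk-summable models of this kind from the others. On a graph that looks like a tree out to logarithmic distance, one might expect some low-order method to work with or without walk-summability.

We show that no such method exists. The quantity that changes at the walk-summability boundary is the order of the statistics required.

### 1.1 Summary of Results

We define the *order* of a model class as the smallest $k$ for which the $k$-variable marginals, known to some positive relative accuracy, determine the graph. The accuracy may depend arbitrarily on $p$, and there is no computational restriction. As in [4, 5], we bound the edge partial correlations from below and leave the conditioning and the scales of the variables free.

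Walk-summable models have order at most two, and models of degree $\Delta$ have order at most $\Delta+1$ (Theorem 1). These upper bounds follow from known ideas.

Our main result is a matching converse (Theorem 2). For every $\Delta\ge4$ and every bound $\alpha>1$ on the walk-sum norm, the order is exactly $\Delta+1$. This holds even for graphs of logarithmic girth, with edge strengths bounded below by a constant depending only on $\Delta$ and $\alpha$. The same examples defeat CMIT for every $\eta\le\Delta-2$, even when it is given complete samples.

We then treat the Erdős–Rényi ensemble with average degree $c\ge C_0k\log p$ (Theorem 3). For every $\alpha>1$ and every sample size, we choose edge potentials of strength $\Omega(1/c)$ for which a learner that sees $k$ variables per sample cannot locate even one edge appreciably better than by guessing.

## 2 Preliminaries

### 2.1 Gaussian Graphical Models

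A model is a distribution $\mathcal N(0,\Sigma)$ on $\mathbb R^p$ with potential matrix $J=\Sigma^{-1}\succ0$. Its graph $G$ has an edge $ij$ when $J_{ij}\neq0$. The partial correlations are $R_{ij}=-J_{ij}/\sqrt{J_{ii}J_{jj}}$ for $i\neq j$, with $R_{ii}=0$. Write
$$\overline R=[\,|R_{ij}|\,],\qquad J_{\min}=\min_{ij\in G}|R_{ij}|.$$
The spectral norm $\|\overline R\|$ is the *walk-sum norm*, and the model is walk-summable if it is less than one. Since $\overline R$ is similar to the matrix with off-diagonal entries $|J_{ij}|/J_{ii}$ and zero diagonal,
$$\|\overline R\|\le\max_i\sum_{j\ne i}|J_{ij}|/J_{ii}.\tag{1}$$

In [1] the diagonal of $J$ is normalized to one. The quantities above, the output of CMIT, and hence its guarantee are unchanged by rescaling the variables, so we allow any positive diagonal. Remark 1 treats a diagonal known to equal one.

### 2.2 Local Separation and CMIT

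A graph is $(\eta,\gamma)$-locally separated if, for all non-adjacent $i,j$, some $\eta$ other nodes meet every $i$–$j$ path inside the ball of radius $\gamma$ about $i$. Girth greater than $2\gamma+1$ gives $\eta=1$. Sparse Erdős–Rényi graphs have $\eta=2$ with $\gamma$ of order $\log p/\log c$ [1].

Given a threshold $\xi>0$, CMIT declares $ij$ an edge when
$$\min_{S\not\ni i,j,\ |S|\le\eta}\ -\tfrac12\log\big(1-\hat\rho_{ij|S}^{\,2}\big)>\xi .$$
Here $\hat\rho_{ij|S}$ is the partial correlation computed from the empirical second moments.

### 2.3 Low-Order Statistics

A vector is *$k$-sparse* if it has at most $k$ nonzero entries.

**Definition 1 ($(k,\tau)$-Closeness).** Models with covariances $\Sigma,\Sigma'$ are $(k,\tau)$-close if, for every $k$-sparse $v$,
$$(1+\tau)^{-1}\,v^T\Sigma v\le v^T\Sigma'v\le(1+\tau)\,v^T\Sigma v .$$

**Definition 2 (Order of a Class).** The order of a class of models is the least $k$ with the following property. For every $p$ there is a $\tau>0$ such that no two $p$-node members with different graphs are $(k,\tau)$-close.

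This definition has an operational meaning. In each of $n$ rounds, an *order-$k$ learner* adaptively chooses a set $S$ of at most $k$ nodes and observes $X_S$ for a fresh sample $X$.

If the property in Definition 2 holds, the learner can estimate every $\Sigma_S$ within a factor $\sqrt{1+\tau}$ and return the graph of any member consistent with the estimates. The number of rounds depends only on $p$, $k$, $\tau$ and the error probability.

Conversely, for two $(k,\tau)$-close models, each round contributes relative entropy $\frac12\sum(\lambda-1-\log\lambda)\le k\tau^2/2$, where the sum is over the eigenvalues of $\Sigma_S^{-1}\Sigma'_S$. By the chain rule and Pinsker's inequality, the two laws of the learner's output have total variation distance at most
$$\tfrac12\,\tau\sqrt{nk}.\tag{2}$$

## 3 Sufficient Conditions

### 3.1 Assumptions

Let $\mathcal C(\Delta,\kappa,\alpha,\mu)$ be the class of models satisfying the following conditions.

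**(A1) Bounded Degree:** The maximum degree is at most $\Delta$.

**(A2) Edge Strength:** $J_{\min}\ge\kappa$.

**(A3) Walk-Sum Norm:** $\|\overline R\|\le\alpha$.

**(A4) Local Separation:** The girth is at least $\mu\log p$.

For positive constants $\kappa,\mu$ and $\alpha<1$, this class is covered by the guarantee of [1] with $\eta=1$.

### 3.2 Guarantees

**Theorem 1 (Sufficient Orders).** *Consider two models with different graphs that satisfy (A1) and (A2).*

1. *They are not $(\Delta+1,\ \kappa^2/2)$-close.*
2. *If both have $\|\overline R\|\le1$, they are neither $\big(2,\ \kappa^2/(3p)\big)$-close nor $\big(3,\ \kappa^2/(2\Delta+2)\big)$-close.*

**Relation to earlier work.** Part 1 rests on the conditional-variance gap in [5, Lemma 1]. Part 2 uses the pairwise normalizability of walk-summable models [3]. Its order-three statement reflects the observation of Kelner, Koehler, Meka and Moitra [5] that conditioning on one variable controls the local variances of such a model. Appendix A gives a short proof.

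## 4 Necessary Conditions for Low-Order Model Selection

**Graphs of large girth.** Part 1 of Theorem 1 cannot be improved for any $\alpha>1$, even under (A4).

**Theorem 2 (Exact Converse under Local Separation).** *Let $\Delta\ge4$ and $\alpha>1$, and put*
$$\kappa=\min\Big\{\frac{\alpha-1}{9\Delta},\ \frac1{120\Delta^3}\Big\}.$$
*There is a $\mu=\mu(\Delta)>0$ such that, for infinitely many $p$, there are graphs $G,G'$ on $p$ nodes with these properties.*

1. *Each has at least $p/13$ edges that the other lacks.*
2. *For every $\tau>0$, some two $(\Delta,\tau)$-close models in $\mathcal C(\Delta,\kappa,\alpha,\mu)$ have graphs $G$ and $G'$.*

*Consequently $\mathcal C(\Delta,\kappa,\alpha,\mu)$ has order exactly $\Delta+1$.*

By (2), no sample size $n(p)$ makes an order-$\Delta$ learner uniformly consistent on this class. In contrast, $O(\Delta\kappa^{-2}\log p)$ complete samples suffice [4].

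CMIT reuses the same samples in all its tests, so (2) does not apply to it directly. Our construction covers it as well.

**Corollary 1 (Failure of CMIT).** *In Theorem 2, fix $p$, $\eta\le\Delta-2$, $n\ge\Delta$, $\xi>0$ and $\delta>0$. The two models can be chosen so that CMIT, run on $n$ complete samples, errs on one of them with probability at least $1/2-\delta$.*

**Erdős–Rényi graphs.** Here almost all graphs can be made indistinguishable at once.

**Theorem 3 (Strong Converse for Erdős–Rényi Graphs).** *There is an absolute constant $C_0$ for which the following holds. Let $\alpha>1$, $k\ge2$ and $C_0k\log p\le c\le p$, where $k$ and $c$ may depend on $p$. There is a set $\mathcal A$ of graphs, of probability $1-o(1)$ under $\mathcal G_{\rm ER}(p,c/p)$, with the following property. For every $\tau>0$, each $G\in\mathcal A$ is the graph of a model with*
$$\|\overline R\|\le\alpha,\qquad J_{\min}\ge\frac{\min\{\alpha-1,1\}}{100\,c},$$
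*and any two of these models are $(k,\tau)$-close.*

*In particular, for any $n=n(p)$ the models can be chosen so that a pair of nodes output by an $n$-round order-$k$ learner is an edge with probability at most $c/p+o(1)$.*

For example, $c=\log^2p$ is within the regime treated in [1], where order four suffices under walk-summability. For $\alpha>1$, every fixed order fails.

**Role of conditioning.** The hard models depend on $\tau$ and become singular as $\tau\to0$. This is unavoidable, because the pairwise marginals determine $\Sigma$ and inversion is stable on well-conditioned matrices. Ill-conditioning alone does not explain the failure, however. Walk-summable models can also be arbitrarily ill-conditioned, and Theorem 1 holds uniformly over them.

**Remark 1 (Unit Diagonal).** The two models in Theorem 2 may have different diagonals. If the diagonal must equal one, we prove a weaker statement: order $\lfloor(\Delta-1)/2\rfloor$ is insufficient for every $\alpha>1$, again with logarithmic girth and constant edge strength. See Appendix E.

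**Comparison with earlier converses.** The necessary conditions in [1, 2] bound the number of complete samples and do not address the order. Bento and Montanari [6] give two Ising models whose bounded-size marginals agree up to $O(p^{-1/2})$, using nodes of degree $p-2$ and many short cycles. The Gaussian examples in [5] defeat particular algorithms.

Korhonen, Fomin and Parviainen [7] determine the conditioning-set size needed with a yes/no independence oracle. Their bound does not extend to numerical statistics, and CMIT evades it by thresholding weak dependence. Size-constrained Gaussian measurements are studied in [8]. We know of no earlier converse for all low-order learners on locally separated graphs.

**Analysis tools.** We construct positive semidefinite matrices on different graphs with a common $k$-dimensional kernel. After a small regularization, each model is dominated by the same rank-$k$ random field. If the kernel is in sufficiently general position, no $k$ observed variables can cancel this field in a way that exposes the difference between the models.

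For a single $k$-connected graph, a general-position kernel is supplied by Lovász, Saks and Schrijver [9], without control of the edge strengths. We need two graphs and strong edges. We therefore start from a degenerate kernel with a large spectral gap and perturb it, using tools from rigidity theory. The starting configuration adapts the partition criterion of Lew, Nevo, Peled and Raz [10]. Moving an equilibrium stress along with an infinitesimally rigid framework is a standard device [11], and [12] surveys other uses of rigidity for Gaussian models.

A direct application of these tools gives Theorem 3 and Remark 1, at a cost of about $2k$ edges per node or more. Reaching degree exactly $k$ requires a layered construction and a transversality argument (Lemma 3).

## 5 Conclusion

For Gaussian models of degree $\Delta\ge4$ and logarithmic girth, with unrestricted conditioning and scales, the required order jumps from at most two to $\Delta+1$ as the bound on the walk-sum norm passes one. Thus the constant one in the walk-summability assumption of [1] cannot be raised, for CMIT or for any low-order learner. The exact order for a known unit diagonal remains open, as does the tradeoff between order and condition number.

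## Appendix A: Proof of Theorem 1

By symmetry, assume $ij\in G\setminus G'$. Put $r=Je_i/J_{ii}$ and $r'=J'e_i/J'_{ii}$. Among vectors with $i$th entry one, $r$ minimizes $v^T\Sigma v$, with value $1/J_{ii}$, and $r'$ minimizes $v^T\Sigma'v$. Since $r'_j=0$,
$$r'^T\Sigma r'\ge\operatorname{Var}(X_i\mid X_l,\ l\ne i,j)\ge\frac{r^T\Sigma r}{1-\kappa^2}.$$
We also have $r'^T\Sigma'r'\le r^T\Sigma'r$ and $(1+\kappa^2/2)^2<(1-\kappa^2)^{-1}$. Hence the inequalities
$$r^T\Sigma'r\le(1+\kappa^2/2)\,r^T\Sigma r,\qquad r'^T\Sigma r'\le(1+\kappa^2/2)\,r'^T\Sigma'r'\tag{3}$$
cannot both hold. As $r$ and $r'$ are $(\Delta+1)$-sparse, part 1 follows.

Now suppose $\|\overline R\|\le1$. Then $J=\sum_f b_fb_f^T$, with one vector $b_f$ supported on each edge and one on each node. To see this, rescale to unit diagonal. Perron vectors of the components give a positive $\phi$ with $\overline R\phi\le\phi$. For the edge $uv$ take
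$$b_{uv}=|R_{uv}|^{1/2}\Big(\sqrt{\phi_v/\phi_u}\;e_u-\operatorname{sgn}(R_{uv})\sqrt{\phi_u/\phi_v}\;e_v\Big).$$
What remains of $J$ is diagonal, with entries $1-(\overline R\phi)_u/\phi_u\ge0$. Note that $b_fb_f^T\preceq J$ implies $b_f^T\Sigma b_f\le1$.

*Order three.* Suppose the models are $(3,\tau)$-close. The sum $Je_i=\sum_fb_f(i)b_f$ has at most $\Delta+1$ nonzero terms, and $\sum_fb_f(i)^2=J_{ii}$. Any two of its vectors are supported on a common triple, so $|b_f^T(\Sigma'-\Sigma)b_{f'}|\le\tau$. By Cauchy–Schwarz,
$$r^T(\Sigma'-\Sigma)r\le\tau(\Delta+1)/J_{ii}=\tau(\Delta+1)\,r^T\Sigma r.$$
The same holds with the models exchanged. For $\tau=\kappa^2/(2\Delta+2)$ this gives (3), a contradiction.

*Order two.* Suppose the models are $(2,\tau)$-close with $\tau=\kappa^2/(3p)$. The decomposition gives $\operatorname{tr}(J\Sigma')\le(1+\tau)p$, and likewise $\operatorname{tr}(J'\Sigma)\le(1+\tau)p$. The eigenvalues of $J\Sigma'$ therefore satisfy
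$$\sum\log^2\lambda\le\sum(\lambda+\lambda^{-1}-2)\le2p\tau<\kappa^2 .$$
So $v^TJv/v^TJ'v\in(e^{-\kappa},e^{\kappa})$ for all $v\ne0$. But on the two vectors $e_i/\sqrt{J_{ii}}\pm e_j/\sqrt{J_{jj}}$, the form $J'$ takes equal values, while the values of $J$ have ratio at least $(1+\kappa)/(1-\kappa)\ge e^{2\kappa}$. This is a contradiction. ∎

## Appendix B: Tools

We use three published results.

- **(F1)** [13] For infinitely many $N$ there is a connected, non-bipartite, 3-regular graph on $N$ vertices with girth $\Omega(\log N)$ and Laplacian spectral gap at least $3-2\sqrt2>1/6$.
- **(F2)** [14] Every orientation of a bridgeless graph admits a flow, conserved at every vertex, with values in $\{\pm1,\dots,\pm5\}$.
- **(F3)** [15] Consider a sum of independent positive semidefinite $q\times q$ matrices of norm at most 2, whose mean has least eigenvalue $\nu$. The least eigenvalue of the sum is at most $(1-\delta)\nu$ with probability at most $qe^{-\delta^2\nu/4}$, for $0<\delta<1$.

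### B.1 Flexes

For a graph $F$, let $\operatorname{Sym}(F)$ be the space of symmetric matrices supported on its edges and the diagonal. Let $U$ be a matrix of rank $k$ with one row $U_i\in\mathbb R^k$ per vertex. We use the trace inner product.

A matrix $Z$ is a *flex* of $(F,U)$ if $\langle Z,EU\rangle=0$ for all $E\in\operatorname{Sym}(F)$. Equivalently,
$$Z_i\cdot U_j+Z_j\cdot U_i=0\quad\text{whenever $i=j$ or $ij\in F$.}$$
The matrices $UA$, with $A$ skew-symmetric, are flexes for every $F$. We call them *trivial*. Their orthogonal complement is
$$\mathcal L(U)=\{Y:\ U^TY\text{ is symmetric}\}.$$
This space has codimension $\binom k2$, varies continuously with $U$, and contains $EU$ for every symmetric $E$.

Partition the vertices into classes $V_1,\dots,V_k$, and let $C$ be the matrix whose columns are the class indicators. When the classes have equal size, a *cover* is a graph consisting of one perfect matching between each two classes.

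**Lemma 1.**

*(a) If the bipartite subgraph of $F$ between each two classes is connected, every flex of $(F,C)$ is trivial.*

*(b) Let $H$ be a cover, let $U=CT$ with $T$ invertible, and let $0\ne y\in\mathbb R^k$. Every flex of $(H,U)$ of the form $zy^T+UM$ is trivial. If $M=0$, then $z=0$.*

*Proof.* (a) For $i\in V_s$, the diagonal condition gives $Z_{is}=0$. An edge from $i\in V_s$ to $j\in V_t$ gives $Z_{it}=-Z_{js}$. By connectivity, $Z_{it}$ equals a constant $A_{st}$ on $V_s$, and $A_{ts}=-A_{st}$. Thus $Z=CA$.

(b) Put $b=Ty$ and $\Gamma=T(M+M^T)T^T$. For $i\in V_s$ and $j\in V_t$, equal or adjacent, the flex condition is
$$z_ib_t+z_jb_s+\Gamma_{st}=0.$$
Choose $t$ with $b_t\neq0$. The diagonal conditions make $z$ constant on $V_t$. Every other vertex has a neighbor in $V_t$, so $z$ is constant on every class. The flex therefore equals $UA$ for some $A$, and the conditions now say $T(A+A^T)T^T=0$. So $A$ is skew-symmetric. If $M=0$, it also has rank at most one, and hence is zero. ∎

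### B.2 Overlaying Graphs

The next lemma uses the switching method of Erdős and Sachs [16]. Unions are multigraphs, and two parallel edges count as a cycle.

**Lemma 2.** *Let the classes have size $N$. Let $F_1,\dots,F_r$ be graphs on their union whose maximum degrees sum to at most $d$, where $d\geq 2$ and $d^g\le N$. Each $F_l$ can be relabeled by a class-preserving permutation so that every cycle of length less than $g$ in the union lies in a single $F_l$.*

*Proof.* By induction it suffices to treat two loopless multigraphs $F_1,F_2$. Call a cycle *mixed* if it uses edges of both. It *switches* at a vertex if its two edges there come from different graphs. Relabel $F_2$ to maximize the length $h$ of a shortest mixed cycle and, subject to that, to minimize the number of mixed cycles of length $h$.

Suppose $h<g$, and let such a cycle switch at $i$. Fewer than $d^g$ vertices are at distance less than $g$ from $i$. So some $j$ in the class of $i$ is at distance at least $g$. Exchange the labels $i$ and $j$ in $F_2$, and consider a mixed cycle of length at most $h$ in the new union.

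- Suppose it contains both $i$ and $j$, and split it into two paths between them. In the old union neither path can join $i$ to $j$, so each is closed. Exactly one of its end edges was therefore moved. It is then an old mixed cycle of length less than $h$, which is impossible.
- Suppose it contains exactly one of $i,j$ and switches there. Its edges then form an old $i$–$j$ path of length less than $g$, which is also impossible.

In all remaining cases, its edges form an old mixed cycle that does not switch at $i$. The exchange thus creates no shorter mixed cycle and lowers the number of length $h$, a contradiction. ∎

## Appendix C: Proof of Theorem 2

Set
$$k=\Delta,\qquad m=k+2,\qquad w=3\kappa=\min\Big\{\frac{\alpha-1}{3k},\frac1{40k^3}\Big\}.$$
Take $k$ classes of a large size $N$ given by (F1), and call their elements *sites*.

### Step 1: The graphs

Apply Lemma 2 to the following pieces, whose number depends only on $k$.

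1. The graph $F_0$ formed by placing the graph of (F1) on each class.
2. For each $1\le a<m$ and $s<t$, a cycle of length $2N$ alternating between $V_s$ and $V_t$. Assign its edges alternately to $H_{a+}$ and $H_{a-}$.
3. For each $s<t$, a perfect matching between $V_s$ and $V_t$. Assign it to $H_{m-}$.
4. For each $s<t$, another alternating cycle of length $2N$. Assign its edges alternately to $H_{m+}$ and $H'$.

If $k$ is odd, replace the three cycles in item 4 among $V_1,V_2,V_3$ by the following single piece. Identify each of these classes with $\mathbb Z_N$. The matchings $V_1\to V_2$, $V_2\to V_3$, $V_3\to V_1$ are the shifts by $0,0,-1$ in $H_{m+}$, and by $1,1,0$ in $H'$. Within this piece, each of $H_{m+}$ and $H'$ has only cycles of length at least $3N/2$.

All the $H_{a\pm}$ and $H'$ are covers. The union of $F_0$ and the $H_{a\pm}$ has girth $\Omega(\log N)$, with a constant depending only on $k$. The same holds with $H'$ in place of $H_{m+}$.

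The graph $G$ has $3m+1$ *layers*, each a copy of the set of sites. These are the *spine layers* $0,1,\dots,m$ and the *leaf layers* $a+$ and $a-$ for $1\le a\le m$. For each $a\ge1$, *vertical* edges join every site in layer $a$ to its copies in layers $a-1$, $a+$ and $a-$. Layer $0$ carries $F_0$, and each leaf layer $\ell$ carries $H_\ell$. The graph $G'$ is the same, except that layer $m+$ carries $H'$.

Spine nodes have degree at most $4$, and leaf-layer nodes have degree $k$. The vertical edges at each site form a tree. Contracting them turns a cycle of $G$ or $G'$ into a nonempty closed trail in the corresponding union on the sites. Since $p=(3k+7)kN$, both graphs have girth at least $\mu\log p$ for some $\mu=\mu(k)>0$.

The covers $H_{m+}$ and $H'$ are edge-disjoint, and each has $\binom k2N\ge p/13$ edges. This proves property 1.

### Step 2: Matrices with a common degenerate kernel

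From now on, a subscript naming a layer denotes the corresponding block. The subscripts sp and lf denote all spine layers and all leaf layers, respectively.

Let $L$ be the Laplacian of $F_0$. Given $B_\ell\in\operatorname{Sym}(H_\ell)$ for each leaf layer, define $J$ by
$$x^TJx=\Lambda(x)+\sum_{a=1}^m\sum_\pm\big(\|x_a\|^2-2x_a^Tx_{a\pm}+x_{a\pm}^TB_{a\pm}x_{a\pm}\big),$$
where
$$\Lambda(x)=x_0^TLx_0+\sum_{a=1}^m\|x_a-x_{a-1}\|^2 .$$
Given $B'\in\operatorname{Sym}(H')$, define $J'$ by using $B'$ in place of $B_{m+}$. Put $\Omega=B_{m+}-B'$. The spine block $J_{\rm sp}$ is positive definite and does not depend on these choices. We will use the rows
$$\begin{aligned}(Jx)_{a\pm}&=B_{a\pm}x_{a\pm}-x_a,\\ (Jx)_a&=4x_a-x_{a-1}-x_{a+1}-x_{a+}-x_{a-}\qquad(1\le a<m),\\ (Jx)_m&=3x_m-x_{m-1}-x_{m+}-x_{m-}.\end{aligned}\tag{4}$$

We will keep each $B\in\{B_\ell\}\cup\{B'\}$ in the open set where
$$|B_{ii}-1|<2w,\qquad w/2<|B_{ij}|<2w\ \text{ on the edges of its cover.}\tag{5}$$
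Then $J$ and $J'$ have graphs $G$ and $G'$, and $J_{\min}\ge w/3=\kappa$. The row sums in (1) equal $1$ on the spine. On the leaf layers they are at most
$$\frac{1+2(k-1)w}{1-2w}\le1+3kw\le\alpha .$$
So (5) implies (A1)–(A4) whenever the matrices are positive definite.

For a symmetric $k\times k$ matrix $M$ and a cover $H$, let $M^H\in\operatorname{Sym}(H)$ have diagonal entries $M_{ss}$ on $V_s$ and entries $M_{st}$ on the edges between $V_s$ and $V_t$. Then $M^HC=CM$. For a symmetric matrix $Q$, define the *base point* by
$$B_{a\pm}=\big((I\pm Q)^{-1}\big)^{H_{a\pm}},\qquad B'=\big((I+Q)^{-1}\big)^{H'},$$
together with the $p\times k$ matrix $U$ given by
$$U_a=C\quad(0\le a\le m),\qquad U_{a\pm}=C(I\pm Q).$$
By (4) and $LC=0$, we have $JU=J'U=0$.

We claim that the following two properties hold for all $Q$ outside a proper algebraic subset.

**(Q1)** Let $a<m$. If $Z_\pm$ are flexes of $(H_{a\pm},U_{a\pm})$ and $B_{a+}Z_+=B_{a-}Z_-$, then $Z_\pm=U_{a\pm}A$ for a single skew-symmetric $A$.

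**(Q2)** $\ker\Omega=\operatorname{range}C$.

In both cases the stated solutions always solve the linear system concerned. Its coefficients are rational in $Q$, so it suffices to find one parameter value with no other solutions.

For (Q1), take $Q=0$. Then $Z_+=Z_-$ is a flex of $(H_{a+}\cup H_{a-},C)$, and Lemma 1(a) applies.

For (Q2), the map $Q\mapsto(I+Q)^{-1}$ is birational. It therefore suffices to find a symmetric $M$ for which $M^{H_{m+}}-M^{H'}$ has nullity $k$. Group the classes into pairs, together with the triple $\{1,2,3\}$ if $k$ is odd. Let $M_{st}=1$ for distinct $s,t$ in the same group, and let all other entries be zero.

For a pair, the off-diagonal block is the difference of two permutation matrices whose quotient is an $N$-cycle. It has rank $N-1$, so the pair contributes nullity two.

For the triple, apply the Fourier transform on $\mathbb Z_N$. At each $N$th root of unity $\zeta$ we obtain a Hermitian $3\times3$ matrix with zero diagonal. Its $(1,2)$, $(2,3)$ and $(3,1)$ entries are $1-\zeta$, $1-\zeta$ and $\zeta^{-1}(1-\zeta)$. Its determinant is
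$$2\operatorname{Re}\big[\zeta^{-1}(1-\zeta)^3\big]=-|1-\zeta|^4 .$$
Only $\zeta=1$ contributes to the kernel, giving nullity three. This proves the claim.

At $Q=w\mathbf 1\mathbf 1^T$ we have $(I\pm Q)^{-1}=I\mp\frac{w}{1\pm kw}\mathbf 1\mathbf 1^T$, so (5) holds. Fix a nearby $Q$ satisfying (5), (Q1) and (Q2).

*At the base point, $J$ and $J'$ are positive semidefinite with kernel $\operatorname{range}U$.* We prove this for $J$; the proof for $J'$ is identical. By (5), $\|B_\ell-I\|<2kw$. Hence $B_\ell\succ0$ and $\|B_\ell^{-1}-I\|\le3kw$. The Schur complement of $J$ on the spine is the form
$$\Lambda(x)+\sum_{a=1}^m x_a^TD_ax_a,\qquad D_a=2I-B_{a+}^{-1}-B_{a-}^{-1}.$$
Here $D_aC=0$ and $\|D_a\|\le6kw<1/(6k^2)$.

The kernel of $\Lambda$ is $K_0=\{x_0=\dots=x_m\in\operatorname{range}C\}$. Let $\bar x_0$ be the projection of $x_0$ onto $\operatorname{range}C$. By (F1), the triangle inequality and Cauchy–Schwarz, $\|x_a-\bar x_0\|^2\le(m+6)\Lambda(x)$ for every $a$. Therefore
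$$\operatorname{dist}(x,K_0)^2\le(m+1)(m+6)\Lambda(x)\le6k^2\Lambda(x),$$
where we used $k\ge4$. The perturbation annihilates $K_0$ and is smaller than this spectral gap. So the Schur complement is positive semidefinite with kernel $K_0$, as required.

### Step 3: Transversality

Now let $\theta=((B_\ell),B',U)$ vary freely, and denote the base point by $\theta^\circ$. Define
$$\mathcal M=\{\theta:\ JU=0,\ \Omega U_{m+}=0\}.$$
On $\mathcal M$ we also have $J'U=0$.

Put $\mathcal Z=\mathcal L(U^\circ)\times\mathcal L(U^\circ_{m+})$, and let $\Psi(\theta)$ be the orthogonal projection of $(JU,\Omega U_{m+})$ onto $\mathcal Z$. This pair always lies in $\mathcal L(U)\times\mathcal L(U_{m+})$, on which the projection is injective for $\theta$ near $\theta^\circ$. Thus $\mathcal M=\Psi^{-1}(0)$ near $\theta^\circ$.

For $1\le a<m$, let
$$\mathcal W_a=\{v\in\mathbb R^p:\ v_{\rm sp}=0,\ v_{a+}=v_{a-}\}.$$

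**Lemma 3.** *There is a neighborhood $\mathcal O$ of $\theta^\circ$ with the following property. Let $\theta\in\mathcal O$, $1\le a<m$, $v\in\mathcal W_a$ and $(Z,Z')\in\mathcal Z$, and let $y\in\mathbb R^k$ be a unit vector. If*
$$\big\langle(Z,Z'),\ d\Psi_\theta(\dot\theta)\big\rangle=v^T\dot Uy\quad\text{for all }\dot\theta,\tag{6}$$
*then $Z=0$, $Z'=0$ and $v=0$.*

*Proof.* The assertion is that a linear map of $(Z,Z',v)$ is injective. This map depends continuously on $(\theta,y)$, and $y$ ranges over a compact set. So it suffices to take $\theta=\theta^\circ$.

Since $(Z,Z')\in\mathcal Z$, the projection in $\Psi$ can be dropped from (6). Varying $U$ gives
$$JZ+\iota(\Omega Z')=vy^T,\tag{7}$$
where $\iota$ places a block in layer $m+$. Varying the $B_\ell$ and $B'$ gives three flex conditions:

- $Z_\ell$ is a flex of $(H_\ell,U_\ell)$ for every leaf layer $\ell\ne m+$;
- $Z_{m+}+Z'$ is a flex of $(H_{m+},U_{m+})$;
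- $Z'$ is a flex of $(H',U_{m+})$.

Since $v_{a+}=v_{a-}$, rows $a\pm$ of (7) give $B_{a+}Z_{a+}=B_{a-}Z_{a-}$. By (Q1), $Z_{a\pm}=U_{a\pm}A$ with $A$ skew-symmetric. The matrix $\tilde Z=Z-UA$ satisfies (7) and the flex conditions in place of $Z$. It has $\tilde Z_{a\pm}=0$, and hence $\tilde Z_a=-v_{a+}y^T$.

Fix $y'\perp y$ and put $x=\tilde Zy'$. Then $x$ vanishes on layers $a$ and $a\pm$. Moreover, $Jx=-\iota(\Omega Z'y')$ vanishes outside layer $m+$. We show that $x=0$.

Let $x^<$ agree with $x$ on the layers of index less than $a$, including their leaf layers, and vanish elsewhere. These layers meet the rest of the graph only through layer $a$. Hence $(x^<)^TJx^<=(x^<)^TJx=0$, and so $x^<\in\operatorname{range}U$. It vanishes on layer $a$, so $x^<=0$.

Next, suppose $x$ vanishes on all layers of index at most $b$, where $a\le b<m$. Row $b$ of (4) gives $x_{b+1}=0$. The leaf rows then give $x_{(b+1)\pm}=0$, except possibly in layer $m+$. By induction $x$ vanishes outside $m+$, and row $m$ gives $x_{m+}=0$.

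This holds for all $y'\perp y$. Therefore $\tilde Z=zy^T$ for some $z$, and $\Omega Z'(I-yy^T)=0$. By (Q2), $Z'=z'y^T+U_{m+}M$ for some $z'$ and $M$. Lemma 1(b), applied to $H'$, shows that $Z'$ is a trivial flex. Since $Z'\in\mathcal L(U_{m+})$, we get $Z'=0$.

Now $z_\ell y^T$ is a flex of $(H_\ell,U_\ell)$ for every leaf layer, so $z_\ell=0$ by Lemma 1(b). Equation (7) has become $Jz=v$. Its spine rows give $J_{\rm sp}z_{\rm sp}=0$, so $z=0$ and $v=0$. Finally, $Z=UA$ lies in $\mathcal L(U)$, so $Z=0$. ∎

Taking $v=0$ shows that $d\Psi$ is surjective on $\mathcal O$. After shrinking $\mathcal O$, the set $\mathcal M\cap\mathcal O$ is therefore a smooth manifold with tangent space $\ker d\Psi$. A linear functional that vanishes on this kernel has the form of the left side of (6). So Lemma 3 also gives:

**(T)** At every point of $\mathcal M\cap\mathcal O$, for every nonzero $v\in\mathcal W_a$ and nonzero $y$, some tangent vector has $v^T\dot Uy\ne0$.

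Shrink $\mathcal O$ further so that (5) holds, $U$ has rank $k$, and $J$ and $J'$ each have at least $p-k$ positive eigenvalues. On $\mathcal M\cap\mathcal O$, both matrices are then positive semidefinite with kernel exactly $\operatorname{range}U$.

### Step 4: General position

For $v\in\mathbb R^p$, define $\hat v$ by
$$\hat v_{\rm sp}=0,\qquad\hat v_{\rm lf}=v_{\rm lf}-J_{\rm lf,sp}J_{\rm sp}^{-1}v_{\rm sp}.$$
This linear map does not depend on $\theta$, and it is the same for $J'$. For $|S|\le k$, put $W_S=\{\hat v:\operatorname{supp}v\subseteq S\}$, so that $\dim W_S\le k$.

Since $m-1>k$, there is an $a<m$ such that $S$ misses both $a+$ and $a-$. The block rows $a+$ and $a-$ of $J_{\rm lf,sp}$ are equal. Hence $W_S\subseteq\mathcal W_a$.

*We claim that $U^T$ is injective on $W_S$ for $\theta$ in an open dense subset of $\mathcal M\cap\mathcal O$.* Openness is clear. In any nonempty open subset, choose a point where the rank $r$ of $U^T|_{W_S}$ is largest, and suppose $r<\dim W_S$.

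There is then a nonzero $u\in W_S$ with $U^Tu=0$. Since $r<k$, there is also a nonzero $y\perp U^TW_S$. Choose $u_1,\dots,u_r\in W_S$ and $y_1,\dots,y_r$ with $u_i^TUy_j=\delta_{ij}$, and put $u_{r+1}=u$ and $y_{r+1}=y$. By (T), the manifold contains a smooth curve $\theta(h)$ through this point with $u^T\dot Uy\ne0$. Along it,
$$\det\big[u_i^TU(h)y_j\big]_{i,j\le r+1}=h\,u^T\dot Uy+O(h^2).$$
This is nonzero for small $h\neq0$, contradicting the choice of $r$. The claim follows.

There are finitely many sets $S$. Fix a $\theta\in\mathcal M\cap\mathcal O$ for which $U^T$ is injective on every $W_S$.

### Step 5: The two models

Add $\varepsilon I$ to every $B_\ell$ and to $B'$, with $\varepsilon>0$ small enough to preserve (5).

Before this addition, the Schur complements of $J$ and $J'$ on the leaf layers are positive semidefinite, with common kernel $\operatorname{range}U_{\rm lf}$. The addition adds $\varepsilon I$ to each of them. Hence the new matrices are positive definite, and they define models $X,X'$ in $\mathcal C(\Delta,\kappa,\alpha,\mu)$.

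Let $\Pi$ be the orthogonal projection onto $\operatorname{range}U_{\rm lf}$. The covariances of $X_{\rm lf}$ and $X'_{\rm lf}$ each equal $\varepsilon^{-1}\Pi$ plus a positive semidefinite matrix bounded uniformly in $\varepsilon$. We can therefore couple them as
$$X_{\rm lf}=\varepsilon^{-1/2}\Pi\chi+Y,\qquad X'_{\rm lf}=\varepsilon^{-1/2}\Pi\chi+Y'.$$
Here $\chi$ is standard normal, and $Y,Y'$ are centered Gaussian vectors of bounded covariance, independent of $\chi$.

In both models, the spine equals $-J_{\rm sp}^{-1}J_{\rm sp,lf}$ times the leaf vector, plus independent noise $\omega\sim\mathcal N(0,J_{\rm sp}^{-1})$. Use the same $\omega$ for both. Then
$$v^TX=\hat v_{\rm lf}^TX_{\rm lf}+v_{\rm sp}^T\omega,\qquad v^TX'=\hat v_{\rm lf}^TX'_{\rm lf}+v_{\rm sp}^T\omega .$$
By Step 4, there are constants $K_1,K_2$, independent of $\varepsilon$, such that every $k$-sparse $v$ satisfies
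$$\mathbb E\big(v^TX-v^TX'\big)^2\le K_1\|\hat v\|^2\le K_2\|\Pi\hat v_{\rm lf}\|^2\le K_2\,\varepsilon\;\mathbb E(v^TX)^2.\tag{8}$$
By the triangle inequality in $L^2$, the models are $(k,\tau)$-close for small $\varepsilon$. This proves property 2. Together with Theorem 1, it shows that the order is $\Delta+1$. ∎

## Appendix D: Proof of Corollary 1

Take $n$ independent copies of the coupling in Step 5. We show that the two outputs of CMIT agree with probability tending to one as $\varepsilon\to0$. Since $G\ne G'$, this proves the corollary.

It suffices to consider one test $(i,j,S)$. List its variables in the order $S,i,j$; there are at most $\Delta$ of them. Apply the inverse of the lower-triangular Cholesky factor of their covariance under the first model to both data sets. This gives arrays $\mathbf Y$ and $\mathbf Y'$. The entries of $\mathbf Y$ are independent standard normals, and $\mathbf Y'-\mathbf Y\to0$ in $L^2$ by (8).

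Let $\rho_\varepsilon$ be the true partial correlation in the first model. The two empirical partial correlations are $\varphi(\rho_\varepsilon,\mathbf Y)$ and $\varphi(\rho_\varepsilon,\mathbf Y')$. Here $\varphi(\rho,\mathbf Y)$ is the empirical partial correlation of $\mathbf Y_i$ and $\rho\mathbf Y_i+\sqrt{1-\rho^2}\,\mathbf Y_j$ given $\mathbf Y_S$. This function is continuous for $\rho\in[-1,1]$ and arrays of full row rank. Since $n\ge\Delta$, the array $\mathbf Y$ has full row rank almost surely.

Along any subsequence with $\rho_\varepsilon\to\rho_0$, the two statistics converge jointly in law to the same variable $\varphi(\rho_0,\mathbf Y)$. Its absolute value has no atoms if $|\rho_0|<1$, and equals one otherwise. In either case it almost surely avoids the cutoff $\sqrt{1-e^{-2\xi}}<1$. So the two decisions agree with probability tending to one. ∎

## Appendix E: Proofs of Theorem 3 and Remark 1

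Fix a partition of the nodes into $k$ classes whose sizes differ by at most one, and put $d=c/k$. Let $\mathcal A$ consist of the graphs with these two properties:

- Every node has between $d/2$ and $2d$ neighbors in every class.
- The subgraph on each class, and the bipartite subgraph between each two classes, have second-smallest Laplacian eigenvalue at least $d/2$.

The expected neighbor counts are $(1+o(1))d$. So are the least eigenvalues of the expected Laplacians on the complement of the constants. The scalar Chernoff bound, (F3) with $\delta=1/3$, and a union bound show that $\mathcal A$ has probability $1-o(1)$ when $C_0$ is large.

Let $G\in\mathcal A$. Every cut in one of its bipartite subgraphs has at least $d/4>1$ edges, so these subgraphs are connected and bridgeless. Orient each from one class to the other and apply (F2). The flow values form a symmetric matrix $W$ with $WC=0$. It is nonzero exactly on the edges between classes, and its absolute row sums are at most $10c$.

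Let $L$ be the Laplacian of the edges within classes, and set
$$\beta=\tfrac12\min\{\alpha-1,1\},\qquad J_G^\circ=L+\frac{\beta}{20k}W .$$
The second term annihilates $\operatorname{range}C$ and has norm at most $\beta d/2<d/2$. So $J_G^\circ\succeq0$, with kernel $\operatorname{range}C$. Its row sums in (1) are at most $1+\beta<\alpha$, and its edge strengths are at least $\beta/(40c)$. Both bounds are strictly better than required.

The map $E\mapsto EU$ sends $\operatorname{Sym}(G)$ into $\mathcal L(U)$. At $U=C$ it is onto, by Lemma 1(a). Its rank is therefore constant near $C$, and its kernel varies continuously. Let $J_{G,U}$ be the orthogonal projection of $J_G^\circ$ onto this kernel. Then $J_{G,U}\to J_G^\circ$ as $U\to C$. For $U$ near $C$, the matrix $J_{G,U}$ thus has graph $G$, satisfies the required bounds strictly, and is positive semidefinite with kernel $\operatorname{range}U$.

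Since $\mathcal A$ is finite, one $U$ serves for all $G\in\mathcal A$. Choose it so that any $k$ of its rows are linearly independent. Define the model on $G$ by $J_G=J_{G,U}+\varepsilon I$.

As $\varepsilon\to0$, each matrix $\varepsilon J_G^{-1}$ converges to the orthogonal projection onto $\operatorname{range}U$. Every $k\times k$ principal submatrix of this projection is positive definite. Hence all the models are $(k,\tau)$-close for small $\varepsilon$.

For the last assertion, take $\tau=1/(p\sqrt{nk})$, use arbitrary models for graphs outside $\mathcal A$, and fix $G_0\in\mathcal A$. By (2), the learner's output under any $G\in\mathcal A$ is within total variation $1/p$ of its output under $G_0$. A pair chosen independently of $G$ is an edge with probability $c/p$. This proves Theorem 3. ∎

*Proof of Remark 1.* Let $k=\lfloor(\Delta-1)/2\rfloor$. Use Lemma 2 to overlay the graph of (F1) on each class with an alternating Hamilton cycle between each two classes. The result has degree $2k+1$ and girth $\Omega(\log p)$.

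Let $W$ alternate $\pm1$ around each Hamilton cycle. Put $J^\circ=L+wW$, where $w=\min\{\alpha-1,1\}/(12k)$. Then $WC=0$ and $\|wW\|<1/6$, so $J^\circ\succeq0$ with kernel $\operatorname{range}C$. Its diagonal entries are $3$, its row sums in (1) are less than $\alpha$, and its edge strengths are at least $w/3$.

Each class induces a connected non-bipartite graph. The conditions $Z_{is}=-Z_{js}$ on the edges within $V_s$ therefore force $Z_{is}=0$, and Lemma 1(a) holds without its diagonal conditions. Hence $E\mapsto EU$ is onto $\mathcal L(U)$ for $U$ near $C$, even when $E$ must have zero diagonal.

Let $E$ be the minimum-norm such solution of $EU=-J^\circ U$, so that $E\to0$ as $U\to C$. The matrix $(J^\circ+E+\varepsilon I)/(3+\varepsilon)$ has unit diagonal. Apply this construction, with one general-position $U$, to all class-preserving relabelings of the graph. As above, the resulting models are $(k,\tau)$-close for small $\varepsilon$. ∎
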